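# Optimal convergence rates for tracking the moving optimal point of a cost with sector-bounded gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a globally convergent linear algorithm can track the optimal point of a nonconvex cost whose gradient lies in a sector of condition ratio $\kappa$. The optimal point may follow any known linear model with modes on the unit circle, and the algorithm may have any finite memory and periodic coefficients. For a linearly varying optimal point, Wu, Petersen, Ugrinovskii and Shames obtained the R-convergence rate $\sqrt{(\kappa-1)/(\kappa+1)}\approx 1-1/\kappa$. We show that the optimal rate is strictly smaller for every $\kappa>1$. It equals $\sqrt{(\sqrt\kappa-1)/(\sqrt\kappa+1)}$ for $\kappa\le 3+2\sqrt2$ and is about $1-2.80/\kappa$ for large $\kappa$. Over an explicit range, we also find the exact trade-off between this rate and the rate guaranteed uniformly over all costs. A nonlinear algorithm escapes the trade-off: it has the best uniform rate available to linear algorithms and R-convergence rate zero.

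## I. INTRODUCTION

An online optimization algorithm receives one gradient at each sampling instant and must follow a minimizer that moves in the meantime. Zero steady-state error can be obtained by building a model of the motion into the algorithm [2]. The question is then how quickly the error can decay.

We consider the problem $x^*(t)=\arg\min_{x\in\mathbb R^n} f(x,t)$ with $n\ge2$. Let $\mathcal D(z)$ be a real monic polynomial of degree $p\ge2$ whose roots, of any multiplicity, lie on the unit circle. Let $\mathcal X$ be the $p$-dimensional space of real sequences on $\mathbb Z$ that satisfy the recurrence with characteristic polynomial $\mathcal D$. This covers polynomials, sinusoids, and their sums and products. Linear motion corresponds to $\mathcal D(z)=(z-1)^2$.

**Definition 1.** For $L>m>0$, the class $\mathscr F_{m,L}(\mathcal D)$ consists of the costs $f(x,t)=\tilde f(x-x^*(t))$ such that $x^*\in\mathcal X^n$, the function $\tilde f$ is twice differentiable, and
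$$
(my-\nabla\tilde f(y))^\top(Ly-\nabla\tilde f(y))\le0\qquad\text{for all }y\in\mathbb R^n. \tag{1}
$$

Throughout, we write
$$
\kappa=\frac Lm,\qquad h=\frac2{L+m},\qquad \sigma=\frac{\kappa-1}{\kappa+1},\qquad s_0=\frac1\sigma,\qquad \nu=\sigma^{1/p}.
$$

For linear motion, Wu, Petersen, Ugrinovskii and Shames [1] showed that $\sqrt\sigma$ is the best R-convergence rate within a two-parameter family of algorithms certified by the circle criterion. The later work known to us treats quadratic or strongly convex costs [3]–[5], and $\sqrt\sigma$ appears to be the best published rate under (1).

We remove the restrictions on the form of the algorithm, the stability test and the motion. Theorem 1 gives the exact optimum over linear algorithms, and Theorem 2 treats nonlinear ones. Section II reviews earlier results and prepares the tools. Section III contains the theorems and their proofs. Section IV works through an example, and Section V concludes.

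## II. BACKGROUND AND PRELIMINARY RESULTS

### A. Algorithms with an internal model

Write $g(t)=\nabla_xf(x(t),t)$ and $e(t)=x(t)-x^*(t)$. The algorithm of [1] is
$$
x(t+1)=2x(t)-x(t-1)-\tfrac2L\,g(t)+\tfrac2{L+m}\,g(t-1). \tag{2}
$$
The last gain is the one derived in the lemmas of [1]. The theorem there prints it without the factor 2.

For quadratic costs and polynomial motion, the optimal time-invariant rate is $\rho_{\rm HB}^{1/p}$, where $\rho_{\rm HB}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [3]. Minimal-order algorithms cannot beat $\nu$ on quadratics [4]. For strongly convex costs, algorithms are synthesized numerically in [5]. Section IV shows that a design which is optimal for quadratics can diverge under (1).

### B. Methods for a fixed optimal point

Under (1), the heavy ball method converges globally with rate $\rho_{\rm HB}$ when $\kappa<3+2\sqrt2$ [6]. An additional parameter helps for larger $\kappa$ [7]. Periodic coefficients give no gain on quadratics [8].

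The polynomial problem behind Lemma 2 below is an asymptotic relative of the constrained Chebyshev problem of [9], and we treat it by standard weighted potential theory [12]. Rotating planar trajectories, which we use in Lemma 3, serve as counterexamples for convex costs in [10].

### C. Preliminary results

A *linear algorithm* $\Sigma$ has the form
$$
X(t+1)=A_tX(t)-B_tg(t),\qquad x(t)=C_tX(t), \tag{3}
$$
where $X(t)\in(\mathbb R^n)^d$. The real matrices $A_t,B_t,C_t$ have sizes $d\times d$, $d\times1$, $1\times d$ and a common period $\ell$. Kronecker products with $I_n$ are suppressed. The order $d$ and the period $\ell$ are arbitrary, and $\ell=1$ is the time-invariant case.

**Definition 2.** An algorithm is *globally convergent* if $e(t)\to0$ for every $f\in\mathscr F_{m,L}(\mathcal D)$ and every $X(0)$. Its *R-convergence rate* is
$$
r(\Sigma)=\sup_{f,\,X(0)}\ \limsup_{t\to\infty}\|e(t)\|^{1/t}.
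$$
Its *uniform rate* $\bar r(\Sigma)$ is the infimum of the numbers $\gamma>0$ for which one constant $C$ gives $\|e(t)\|\le C\gamma^t(\|X(0)\|+\|x^*\|)$ for all $f$, $X(0)$ and $t$. Here $\|x^*\|$ is any fixed norm on $\mathcal X^n$.

Put $\Delta(y)=(y-h\nabla\tilde f(y))/\sigma$. Then (1) is equivalent to $\|\Delta(y)\|\le\|y\|$. The derivative $\Delta'(0)$ is therefore symmetric with spectrum in $[-1,1]$. The case $\Delta(y)=sy$ corresponds to the gradient $\lambda(s)y$, where $\lambda(s)=(1-\sigma s)/h$.

**Lemma 1.** There is an orthogonal $p\times p$ matrix $U$ with the following property. Set
$$
\Theta(s)=U\operatorname{diag}(s,1,\dots,1),\qquad S=\nu\,\Theta(s_0).
$$
Then taking the first coordinate maps the solutions of $\xi(t+1)=S\xi(t)$ bijectively onto $\mathcal X$.

*Proof.* Sequences in $\mathcal X$ grow at most polynomially. Hence
$$
\|q\|^2=(s_0^2-1)\sum_{k\ge1}\nu^{2k}q(-k)^2
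$$
defines a Euclidean norm on $\mathcal X$. Choose orthonormal coordinates $\xi$ in which $q(0)=c\,\xi_1$ with $c>0$. Let $S$ be the matrix of the shift $q\mapsto q(\cdot+1)$. Since
$$
\|q(\cdot+1)\|^2=\nu^2\big(\|q\|^2+(s_0^2-1)q(0)^2\big),
$$
we have $S^\top S=\nu^2\operatorname{diag}(1+(s_0^2-1)c^2,1,\dots,1)$. The characteristic polynomial of $S$ is $\mathcal D$, so $|\det S|=1$. Taking determinants gives $c=1$, and the factorization follows. ∎

The norms $\|S^k\|$ grow at most polynomially. The matrix $\Xi$ whose rows are the first rows of $S^0,\dots,S^{p-1}$ is invertible, because $p$ consecutive values determine an element of $\mathcal X$.

Let $\xi^*(t)\in(\mathbb R^n)^p$ be the state corresponding to $x^*$. Our algorithms keep an estimate $\hat\xi$, with error $\theta=\hat\xi-\xi^*$. A **basic step** queries $x=\hat\xi_1$ and sets
$$
\hat\xi^+=S(\hat\xi_1-hg,\hat\xi_2,\dots,\hat\xi_p).
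$$
By Lemma 1,
$$
\theta^+=\nu\,U(\Delta(\theta_1),\theta_2,\dots,\theta_p),\qquad\text{so}\qquad \|\theta^+\|\le\nu\|\theta\|. \tag{4}
$$
For $\mathcal D=(z-1)^2$, the conditions $\det S=1$ and $\operatorname{tr}S=2$ give $hS_{11}=2/L$. Repeating the basic step then yields (2).

For $0\le a\le1$, define the continuous functions
$$
J(a)=\int_0^{\log s_0}\sqrt{\frac{1+\sqrt{1+a^2/\sinh^2u}}2}\,du,\qquad
\delta(a)=\frac12\int_0^{\arcsin a}\sqrt{\frac a{\sin\omega}-1}\;d\omega. \tag{5}
$$
The function $J$ is strictly increasing. Direct integration gives
$$
J(0)=-\log\sigma,\quad \delta(0)=0,\qquad J(1)=-\log\rho_{\rm HB},\quad \delta(1)=\log(1+\sqrt2).
$$

**Lemma 2.** For each $a\in[0,1]$, there are a probability measure $\mu$ on the closed unit disk and a domain $\Omega\supset\{|s|>1\}$ with $1\in\partial\Omega$ such that
$$
\phi(s)=\int\log\left|\frac{s-\zeta}{s_0-\zeta}\right|d\mu(\zeta)
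$$
is continuous on $\mathbb C$ and harmonic on $\Omega$, and the following hold.

1. $\phi=-J(a)$ on $[-1,1]$.
2. $\phi\le\delta(a)-J(a)$ on the closed unit disk, with equality on $\partial\Omega\setminus[-1,1]$. The latter set is empty if $a=1$.

Moreover, there are real polynomials $P_N$ of degree at most $N$ with $P_N(s_0)=1$ and
$$
\max_{[-1,1]}|P_N|\le e^{-NJ(a)+o(N)},\qquad \max_{|s|\le1}|P_N|\le e^{N(\delta(a)-J(a))+o(N)}. \tag{6}
$$

*Proof.* For $a=0$, take the uniform measure on the unit circle and $\Omega=\{|s|>1\}$. For $a=1$, take the arcsine measure and $\Omega=\mathbb C\setminus[-1,1]$. In that case $\phi=\log|s+\sqrt{s^2-1}|-J(1)$, whose maximum over the disk is at $\pm i$.

For $0<a<1$, let $\Gamma=\{e^{i\omega}:|\sin\omega|\ge a\}$. The set $\Omega=\mathbb C\setminus([-1,1]\cup\Gamma)$ is connected. Using principal square roots, define
$$
Y(s)=\pm\sqrt{1+\frac{4a^2}{(s-1/s)^2}},\qquad W(s)=\sqrt{\frac{1+Y(s)}2},
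$$
with the plus sign outside the unit circle and the minus sign inside.

Within $\Omega$, the radicand of $Y$ meets $(-\infty,0]$ only on the unit circle. There the change of sign cancels the jump of the principal root, so $Y$ is analytic on $\Omega$. A real value $Y\le-1$ would force $s\in(-1,1)$, so $W$ is analytic on $\Omega$ as well.

The function $W$ is even, satisfies $W(\bar s)=\overline{W(s)}$ and $W(\infty)=1$, and has $\operatorname{Im}W\le0$ in the first quadrant. It is $O(|s|)$ at $0$ and $O(|s\mp1|^{-1/2})$ at $\pm1$. Cauchy's formula therefore gives
$$
\frac{W(s)}s=\int\frac{d\mu(\zeta)}{s-\zeta},
$$
where $\mu$ has mass one and the following densities.

- On $(-1,1)$, the boundary values of $W$ are imaginary, and $d\mu=|W(x+i0)|\,dx/(\pi|x|)$.
- On $\Gamma$, the outer and inner boundary values are the real numbers $W_\pm=\big[(1\pm\sqrt{1-a^2/\sin^2\omega})/2\big]^{1/2}$, and $d\mu=(W_+-W_-)\,d\omega/(2\pi)$.

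Thus $\mu\ge0$. Its density has at worst inverse square root singularities, so $\phi$ is continuous.

On $\Omega$ we have $d\phi=\operatorname{Re}(W\,ds/s)$. The boundary values above show that $\phi$ is constant on $[-1,1]$ and on each arc of $\Gamma$. Integrating from $1$ to $s_0$ gives $\phi(1)=-J(a)$.

For $s=e^{i\omega}$ with $0<\omega<\arcsin a$, we have $|W|^2=a/(2\sin\omega)$ and $\operatorname{Re}W^2=1/2$. Hence
$$
\frac{d\phi}{d\omega}=-\operatorname{Im}W=\frac12\sqrt{\frac a{\sin\omega}-1}.
$$
So $\phi$ increases by $\delta(a)$ between $1$ and $\Gamma$. Symmetry and the maximum principle give assertion 2.

To obtain (6), choose points $\zeta_{N,1},\dots,\zeta_{N,N}$ in the closed disk whose normalized counting measures converge weakly to $\mu$. Set $P_N(s)=\prod_j(s-\zeta_{N,j})/(s_0-\zeta_{N,j})$. If $s_N\to s$ along a subsequence, then along that subsequence
$$
\limsup N^{-1}\log|P_N(s_N)|\le\phi(s).
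$$
Indeed, bound $|s_N-\zeta|$ by $\max(|s_N-\zeta|,\epsilon)$, pass to the limit, and let $\epsilon\downarrow0$. Applying this to maximizing points proves (6). Replacing $P_N(s)$ by $(P_N(s)+\overline{P_N(\bar s)})/2$ makes the coefficients real and preserves the other properties. ∎

## III. MAIN RESULT

For $\nu\le\gamma\le1$, let $a$ be the largest number in $[0,1]$ with $\delta(a)-J(a)\le p\log\gamma$. It exists because $a=0$ is admissible. Define
$$
\rho^*(\gamma)=e^{-J(a)/p}. \tag{7}
$$

**Theorem 1.** The following hold for all $L>m>0$ and every model $\mathcal D$ as above.

1. Let $\Sigma$ be a globally convergent linear algorithm of any order and period, and put $\gamma=\min\{\bar r(\Sigma),1\}$. Then $\gamma\ge\nu$ and
$$
r(\Sigma)\ge\rho^*(\gamma)\ge\rho^*(1).
$$
2. For every $\gamma\in[\nu^{1/p},1]$ and $\varepsilon>0$, there is a globally convergent linear algorithm of order $3p$ with
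$$
\bar r(\Sigma)<\gamma,\qquad r(\Sigma)<\rho^*(\gamma)+\varepsilon.
$$
Hence $\rho^*(1)$ is the infimum of $r$ over all globally convergent linear algorithms.
3. If $\kappa>3+2\sqrt2$, the infimum of $r$ over globally convergent time-invariant linear algorithms of all orders is strictly greater than $\rho^*(1)$.

**Theorem 2.** There is a globally convergent nonlinear algorithm, using one gradient per step, with $\bar r\le\nu$ and $r=0$.

**Remark 1.** If $\gamma>\nu$, then $a>0$ and so $\rho^*(\gamma)<\nu$. Theorem 1 therefore improves on the rate of [1] for every $\kappa>1$. The optimum depends on the motion only through $p$. Also, $\delta(1)\le J(1)$ exactly when $\kappa\le3+2\sqrt2$. In that range, and only there, $\rho^*(1)=\rho_{\rm HB}^{1/p}$, which is the bound of [3] for quadratic costs.

**Remark 2.** Let $\gamma=1$ and $\kappa\to\infty$. Then $\delta(a)=J(a)\le J(1)\to0$, so $a\to0$ and $\delta(a)\sim\pi a/4$. Substitute $\sinh u=2ay^2/(1-y^4)$ in (5). In the limit, the upper endpoint $y$ satisfies
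$$
\arctan y+\frac y{1-y^2}=\frac\pi4,
$$
so $y\approx0.37097$. Consequently
$$
\rho^*(1)=1-\frac{c_*+o(1)}{p\kappa},\qquad c_*=\frac{\pi(1-y^4)}{4y^2}\approx5.599.
$$

We first prepare the lower bound. Given (3), let $V$ be the subspace of initial states that produce $x\equiv0$ when $g\equiv0$. For complex $s$, consider
$$
(A_{\ell-1}-\lambda(s)B_{\ell-1}C_{\ell-1})\cdots(A_0-\lambda(s)B_0C_0).
$$
Under the feedback $g=\lambda(s)x$, the output vanishes identically if and only if $X(0)\in V$. Thus $V$ is invariant under this matrix. Let $\Phi(s)$ be the induced map on $\mathbb C^d/V$, and write $\operatorname{spr}$ for the spectral radius.

**Lemma 3.** Let $\Sigma$ and $\gamma$ be as in part 1 of Theorem 1.

1. For $s\in[-1,1]$, we have $\operatorname{spr}\Phi(s)<1$ and $\operatorname{spr}\Phi(s)\le r(\Sigma)^\ell$.
2. For $|s|\le1$, we have $\operatorname{spr}\Phi(s)\le\gamma^\ell$.
3. There is an injective linear map $Z$ with $\Phi(s_0)Z=ZS^\ell$.

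*Proof.* An eigenvalue $z\ne0$ of $\Phi(s)$ yields a complex solution of (3) with
$$
g=\lambda(s)x,\qquad x\not\equiv0,\qquad x(t+\ell)=zx(t).
$$
Identify $\mathbb C$ with a coordinate plane of $\mathbb R^n$, and take $x^*=0$. For $s\in[-1,1]$, this solution is generated by an admissible quadratic cost. This proves assertion 1.

Now let $|s|<1$. Let $\mathcal Z\subset\mathbb C\setminus\{0\}$ have no finite accumulation point. We construct a smooth admissible cost with $\Delta(\zeta)=s\zeta$ on $\mathcal Z$.

Choose a locally finite family of disjoint balls about the points $\zeta\in\mathcal Z$, on which $\|y\|\ge\frac{1+|s|}2|\zeta|$. Take smooth functions $0\le b_\zeta\le1$ supported in these balls, with $b_\zeta(\zeta)=1$. Put
$$
\chi_\zeta(y)=k_\zeta^{-1}b_\zeta(y)\sin\big(k_\zeta\langle s\zeta,y-\zeta\rangle\big),\qquad
h\tilde f(y)=\tfrac12\|y\|^2-\sigma\sum_\zeta\chi_\zeta(y).
$$
Then $\Delta=\sum_\zeta\nabla\chi_\zeta$ and $\Delta(\zeta)=s\zeta$. For large $k_\zeta$, on the ball about $\zeta$,
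$$
\|\Delta(y)\|\le|s||\zeta|+\|\nabla b_\zeta\|_\infty/k_\zeta\le\|y\|.
$$
Hence the cost is admissible.

If $|z|>1$, we may take $\mathcal Z$ to be the set of all nonzero $x(t)$. This gives a divergent trajectory, so in fact $|z|\le1$. With finite sets $\mathcal Z$, every initial segment of $x$ is generated by an admissible cost. The constant in the definition of $\bar r$ does not depend on the cost, so $|z|\le\bar r^{\,\ell}$. Assertion 2 follows, with $|s|=1$ obtained by continuity.

For assertion 3, take $\Delta=0$ and an arbitrary $x^*$. The coordinates of $\mathbb R^n$ decouple, so consider one of them. Modulo $V$, for some matrix $E$,
$$
X((k+1)\ell)=\Phi(0)X(k\ell)+E\xi^*(k\ell).
$$
The spectra of $\Phi(0)$ and $S^\ell$ are disjoint, so the equation $ZS^\ell=\Phi(0)Z+E$ has a real solution. Starting from $X(0)=Z\xi^*(0)$, we get $X(k\ell)=Z\xi^*(k\ell)$ for all $k$.

For fixed $j$, the error $e(k\ell+j)$ is then a fixed linear function of $S^{k\ell}\xi^*(0)$. Thus it is an exponential polynomial in $k$ with bases of modulus one. It tends to zero, so it vanishes identically. Therefore $g\equiv0$, and since $\lambda(s_0)=0$ we obtain $\Phi(s_0)Z=ZS^\ell$. Finally, $Z\xi^*(0)=0$ implies $x^*=x\equiv0$, so $Z$ is injective. ∎

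For the upper bound, we want about $pN$ steps to apply $P_N$ to all $p$ components of $\theta$ while also contracting for every admissible cost. A basic step applies $\Delta$ to only one component. We supply the missing factors through
$$
\tilde\Theta(s)=\operatorname{diag}(1,s,\dots,s)\,U^\top,\qquad\text{for which}\qquad \Theta(s)\tilde\Theta(s)=sI.
$$
Let $\Theta_j=\Theta$ for $1\le j\le N$ and $\Theta_j=\tilde\Theta$ for $N<j\le2N$. Put $\Pi_0=I$ and $\Pi_j=\Theta_1\cdots\Theta_j$, so that $\Pi_{2N}=s^NI$. The next lemma is the classical orthogonal expansion along a Blaschke–Potapov product.

**Lemma 4.** Every real $p\times p$ matrix polynomial $F$ of degree less than $N$ can be written as
$$
F(s)=\sum_{j=0}^{2N-1}\Pi_j(s)K_j,
$$
with constant real matrices satisfying $\|K_j\|\le\max_{|s|=1}\|F(s)\|$.

*Proof.* Let $H^2$ be the space of power series with square summable coefficients in $\mathbb R^p$. Multiplication by $\Theta_j$ is an isometry of $H^2$. The orthogonal complement $E_j$ of its range consists of constant vectors. Hence
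$$
H^2\ominus s^NH^2=\bigoplus_{j=0}^{2N-1}\Pi_jE_{j+1}.
$$
For $y\in\mathbb R^p$, this gives $Fy=\sum_j\Pi_jK_jy$ with $\sum_j\|K_jy\|^2=\|Fy\|_{H^2}^2$. The bound follows. ∎

We can now prove the theorems.

*Proof of Theorem 1, part 1.* Define
$$
\psi(s)=\ell^{-1}\log\operatorname{spr}\big(\textstyle\bigwedge^p\Phi(s)\big).
$$
This spectral radius is the product of the $p$ largest eigenvalue moduli of $\Phi(s)$. By Vesentini's theorem, the logarithm of the spectral radius of an analytic matrix function is subharmonic [11, Sec. 6.4]. So $\psi$ is subharmonic, and $e^\psi$ is continuous.

Each matrix $B_tC_t$ has rank at most one, so the minors of $A_t-\lambda(s)B_tC_t$ are affine in $s$. Thus $\bigwedge^p\Phi(s)$ has degree at most $\ell$, and $\psi(s)\le\log|s|+O(1)$ at infinity. Lemma 3 gives
$$
\psi\le p\log r(\Sigma)\ \text{ on }[-1,1],\qquad \psi\le p\log\gamma\ \text{ on }|s|\le1,\qquad \psi(s_0)\ge0. \tag{8}
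$$

For any $\phi$ from Lemma 2, the function $\psi-\phi$ is subharmonic on $\Omega$ and bounded above near infinity. It therefore extends subharmonically to infinity. By the strong maximum principle, it is impossible that $\psi\le\phi$ on $\partial\Omega$ with strict inequality at $s=1$, since this would give $\psi(s_0)<\phi(s_0)=0$.

If $\gamma<\nu$, this impossible situation occurs for $a=0$. Hence $\gamma\ge\nu$.

Now take $a$ as in (7). Either $a=1$ or $\delta(a)-J(a)=p\log\gamma$. In both cases $\psi\le\phi$ on $\partial\Omega\setminus[-1,1]$. If $r(\Sigma)<\rho^*(\gamma)$, then also $\psi<\phi$ on $[-1,1]$, which is again impossible. Finally, $\rho^*$ is nonincreasing by its definition.

*Part 2.* Take $a$ from (7) and $P_N$ from Lemma 2. Put
$$
\varrho=\rho^*(\gamma)^p,\qquad \beta=\gamma^p,\qquad \alpha=\varrho^{-N},\qquad \tau=p+(p-1)N.
$$
Then $\varrho\le\beta$, and the hypothesis on $\gamma$ says that $\nu\le\beta$. Define
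$$
F(s)=\frac{P_N(s)S^N-\nu^N\Theta(s)^N}{1-\sigma s}\,S^\tau. \tag{9}
$$
The numerator vanishes at $s_0$, so $F$ is a polynomial of degree less than $N$. Since $\Theta$ is unitary on the unit circle, (6) and Lemma 4 give matrices $K_j$ with
$$
\max_j\|K_j\|\le\beta^Ne^{o(N)}.
$$

The algorithm stores $\hat\xi,v,w\in(\mathbb R^n)^p$ and repeats the following four stages. At each time step of the first two stages, $\hat\xi$ is simply replaced by $S\hat\xi$.

1. **Measurement, $p$ steps.** Query $x=\hat\xi_1$ at each step. If $G$ is the stack of the $p$ gradients, store $v=h\,\Xi^{-1}G$.

2. **Probing, $(p-1)N$ steps.** Set $w=0$. For $j=2N-1,\dots,N$:
   - Replace $w$ by $U^\top w$.
   - For $i=2,\dots,p$, query $x=\hat\xi_1+\alpha w_i$ and replace $w_i$ by $s_0(w_i-hg/\alpha)$.
   - Add $K_jv$ to $w$.

3. **Correction, $N$ steps.** Add $\nu^{-N}w$ to $\hat\xi$. For $j=N-1,\dots,0$, take a basic step and then add $\nu^{-j}K_jv$ to $\hat\xi$.

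4. **Damping, $N'$ steps.** Take $N'$ basic steps, where $N'$ is chosen below.

This is an algorithm of the form (3), with order $3p$ and period $\ell=p(N+1)+N'$. Let $\theta^{\rm in}$ be the error at the start of a period and $\theta^{\rm out}$ the error after stage 3. We establish two properties, with $o(N)$ terms that do not depend on the cost.

**Property 1.** For every admissible cost, $\|\theta^{\rm out}\|\le\beta^Ne^{o(N)}\|\theta^{\rm in}\|$.

**Property 2.** If $\Delta(y)=sy$ with $s\in[-1,1]$, then $\|\theta^{\rm out}\|\le\varrho^Ne^{o(N)}\|\theta^{\rm in}\|$.

A probe replaces $w_i$ by
$$
\alpha^{-1}\Delta(\alpha w_i+\theta_1)-\alpha^{-1}s_0\theta_1. \tag{10}
$$
Here the current error $\theta$ equals $S^k\theta^{\rm in}$ for some $k\le\tau$. Each probe therefore increases $\|w\|$ by at most $(1+s_0)\|\theta_1\|/\alpha$. These amounts sum to at most $\varrho^Ne^{o(N)}\|\theta^{\rm in}\|$.

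In stage 3, follow the scaled error $\nu^j\theta$, where $j$ is the number of basic steps remaining in the stage. It starts at $\nu^NS^\tau\theta^{\rm in}+w$. By (4), a basic step does not increase its norm, and $K_jv$ is added after each step. Hence
$$
\|\theta^{\rm out}\|\le\nu^N\|S^\tau\theta^{\rm in}\|+\sum_{j=0}^{2N-1}\|K_jv\|+\varrho^Ne^{o(N)}\|\theta^{\rm in}\|.
$$
Since $\|v\|\le hL\|\Xi^{-1}\|\|\Xi\|\|\theta^{\rm in}\|$, Property 1 follows.

Now suppose $\Delta(y)=sy$. Then $v=(1-\sigma s)\theta^{\rm in}$, and (10) equals $sw_i+(s-s_0)\theta_1/\alpha$. If the last term is omitted, each round of stages 2 and 3 multiplies the vector being followed by $\Theta_{j+1}(s)$ and adds $K_jv$. By (9), the result is
$$
\nu^N\Theta(s)^NS^\tau\theta^{\rm in}+F(s)v=P_N(s)S^{N+\tau}\theta^{\rm in}.
$$
The omitted terms are propagated by matrices of norm at most one, so they contribute at most $\varrho^Ne^{o(N)}\|\theta^{\rm in}\|$. Together with (6), this proves Property 2.

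Let $\Psi$ be the map of $\theta$ over a whole period. It is the same in every period. Since $\nu<\gamma$, Property 1 and (4) allow us to choose $N'=o(N)$ such that
$$
\|\Psi(\theta)\|\le\tfrac12\gamma^\ell\|\theta\|
$$
for every admissible cost. All tracking errors within a period are at most $C_N\|\theta^{\rm in}\|$, with $C_N$ independent of the cost. Hence $\bar r<\gamma$. In particular, the tracking solution is globally exponentially stable.

The map $\Psi$ is differentiable at zero, and its derivative is obtained by replacing $\Delta$ with $\Delta'(0)$. Diagonalizing $\Delta'(0)$ orthogonally and using Property 2 gives $\|\Psi'(0)\|\le\varrho^Ne^{o(N)}$. Every orbit of $\Psi$ tends to zero, so
$$
r(\Sigma)\le\big(\varrho^Ne^{o(N)}\big)^{1/(pN+o(N))}.
$$
The right-hand side tends to $\rho^*(\gamma)$ as $N\to\infty$.

*Part 3.* Here $\gamma=1$ gives $0<a<1$. Suppose that globally convergent time-invariant algorithms have rates $r_k\to\rho^*(1)$. Since $\Phi_k(s)-\Phi_k(0)$ is $s$ times a matrix of rank at most one, we can write
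$$
\det(zI-\Phi_k(s))=\det(zI-\Phi_k(0))\,(1-sQ_k(z)).
$$
By Lemma 3, $Q_k$ is analytic on $|z|>r_k$ and omits all real values of modulus at least one there. Also $Q_k(\infty)=0$, $|Q_k|\le1$ on $|z|\ge1$, and $Q_k=\sigma$ at the roots of $\mathcal D$.

Fix $\rho'\in(\rho^*(1),1)$. By Montel's theorem, a subsequence converges locally uniformly on $\{|z|>\rho'\}\cup\{\infty\}$ to an analytic function $Q$. We have $|Q|<1$ on $|z|>1$. Since $Q$ takes the value $\sigma<1$ on the unit circle, real analyticity shows that $|Q|=1$ at only finitely many points of that circle.

Hence there are a closed arc $\Gamma'\subset\Gamma$ of positive length and $\eta\in(0,1-\rho')$ such that $1-sQ(z)\ne0$ for $s\in\Gamma'$ and $|z|\ge1-\eta$. The same holds for $Q_k$ far enough along the subsequence. Thus $\psi_k-\phi\le p\log(1-\eta)$ on $\Gamma'$, while (8) gives $\psi_k-\phi\le o(1)$ on all of $\partial\Omega$.

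The arc $\Gamma'$ has positive harmonic measure at $s_0$. The two-constants theorem [11, Sec. 4.3] therefore gives $\psi_k(s_0)<0$ for large $k$, contradicting (8). ∎

*Proof of Theorem 2.* We combine basic steps with finite-difference Newton corrections and an acceptance test. Tests of this kind are standard; see, for example, [9].

By (1), $m\|y\|\le\|\nabla\tilde f(y)\|\le L\|y\|$. So a measurement stage started with error $\theta$ returns a stack $G$ with
$$
c_1\|\theta\|\le\|G\|\le c_2\|\theta\|,\qquad c_1=m/\|\Xi^{-1}\|,\quad c_2=L\|\Xi\|.
$$

The algorithm repeats trials of $\ell=2p+n$ steps, during which estimates are propagated by $S$. A trial that starts at time $t$ with error $\theta$ proceeds as follows.

1. Measure $G$. If $G=0$, the estimate is exact and is followed from then on.
2. Put $\eta=(t+1)\|G\|$. For each coordinate vector $u_i$ of $\mathbb R^n$, query $\hat\xi_1+\eta u_i$ and take $g/\eta$ as the $i$th column of a matrix $\hat H$. If its least singular value is below $m/2$, replace $\hat H$ by $LI_n$.
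3. Form the candidate $\hat\xi-S^{p+n}\Xi^{-1}\hat H^{-1}G$, where $\hat H^{-1}$ acts on each block. Measure a stack $G'$ along the candidate.
4. Accept the candidate if $c_2\|S^p\|\|G'\|\le c_1\nu^\ell\|G\|$. Otherwise keep the old estimate. After the $k$th rejection, take $k$ basic steps before the next trial.

An accepted trial multiplies $\|\theta\|$ by at most $\nu^\ell$. A rejected trial multiplies it by at most $\|S^\ell\|$, and there are $O(\sqrt t)$ rejections up to time $t$. All query errors in a trial are $O((t+1)\|\theta\|)$. Therefore
$$
\|e(t)\|\le(t+1)\,C^{1+\sqrt t}\,\nu^t\,\|\theta(0)\|,
$$
where $C$ depends only on $m,L,\mathcal D,n$. This proves stability, global convergence and $\bar r\le\nu$.

Now fix a cost and suppose that $G$ never vanishes. The probe errors equal $\eta(u_i+O(1/t))$, and $\eta\to0$. Differentiability of $\nabla\tilde f$ at zero gives $\hat H\to H=\nabla^2\tilde f(0)$; the replacement in step 2 eventually stops because $H\succeq mI$.

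Also $G=H\,\Xi\theta+o(\|\theta\|)$, so the candidate has error $o(\|\theta\|)$. All sufficiently late trials are therefore accepted, and their contraction factors tend to zero. Trials have fixed length, so $\|e(t)\|^{1/t}\to0$. ∎

## IV. ILLUSTRATIVE EXAMPLE

Take linear motion with $m=1$ and $L=4$. Algorithm (2) has $r=\bar r=\sqrt{3/5}\approx0.775$.

For $\gamma=0.9$, we have $\gamma^2>(1+\sqrt2)/3$ and $\gamma>(3/5)^{1/4}$. Thus $a=1$ in (7), and part 2 of Theorem 1 applies. It gives algorithms with $\bar r<0.9$ and $r$ arbitrarily close to $1/\sqrt3\approx0.577$. Here $P_N$ can be the Chebyshev polynomial of degree $N$, normalized at $s_0=5/3$.

This conclusion does not follow from a design for quadratic costs. Consider a minimal time-invariant algorithm whose transfer function from $-g$ to $x$ is
$$
\frac{z(3z-2)(2z-1)}{(z-1)^2(3z-1)^2}.
$$
At curvature $\lambda$, its characteristic polynomial is proportional to
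$$
\frac{4-\lambda}3\,(3z^2-3z+1)^2+\frac{\lambda-1}3\,(3z^2-1)^2.
$$
Divide by $z^2$ and put $y=3z+1/z$. For $1\le\lambda\le4$, the resulting quadratic has both roots in $[-\sqrt{12},\sqrt{12}]$. All roots $z$ therefore have modulus $1/\sqrt3$, which is optimal for quadratic costs.

However, $z=i$ is a root when $\lambda=(148-64i)/65$, and this corresponds to $|s|\approx0.673$. Moving $z$ slightly outside the unit circle keeps $|s|<1$. By the proof of Lemma 3, the algorithm diverges on a smooth cost satisfying (1).

The following table compares the rates for linear motion, to first order in $1/\kappa$. The second row is computed as in Remark 2, using the equation $J(a)-\delta(a)=\frac12\log s_0$.

| Algorithm | Bound on the uniform rate | R-convergence rate |
|---|---|---|
| Algorithm (2), from [1] | $1-1/\kappa$ | $1-1/\kappa$ |
| Theorem 1 with $\gamma=\sigma^{1/4}$ | $1-0.5/\kappa$ | $1-2.31/\kappa$ (infimum) |
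| Theorem 1 with $\gamma=1$ | less than $1$ | $1-2.80/\kappa$ (infimum) |
| Theorem 2 (nonlinear) | $1-1/\kappa$ | $0$ |

## V. CONCLUSIONS

We have found the optimal R-convergence rate of globally convergent linear tracking algorithms for costs with sector-bounded gradients, for every motion model of order $p\ge2$ with modes on the unit circle. We have also found the exact trade-off with the uniform rate $\gamma$ when $\gamma\ge\nu^{1/p}$, and shown that a nonlinear algorithm avoids this trade-off.

These results concern rates and not transients. The linear construction approaches the optimum as its period grows, and its probes make the transient constant large. The constant in Theorem 2 depends on the dimension. For $\nu<\gamma<\nu^{1/p}$, we have proved only the lower bound. Its sharpness in that range, and the exact optimum over time-invariant algorithms, are not settled here.
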